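# Tight Bounds for $k$-means Clustering under Cellwise Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means clustering of an $n\times d$ data matrix after an adversary has overwritten up to $m$ entries in each column. This is the cellwise model of robust statistics. In high dimension it allows every data point to be corrupted, so discarding outlying points does not help. Clustering methods for this model have existed since 2014, but to our knowledge none has an approximation guarantee on the clean data.

We determine what can be achieved, assuming only that each target cluster has at least $s$ points. For $k\ge2$, a finite approximation factor is possible if and only if $s>2(k-1)m$. Once $s/(km)$ exceeds a constant, the best factor is $1+\Theta((km/s)^{1/4})$ for every $k\geq 3$, and $1+\Theta((m/s)^{1/3})$ for $k=2$. None of these bounds depends on $d$. For $s\ge64km$ we give a constant-factor approximation in time polynomial in all parameters, and a $(1+\epsilon+O((km/s)^{1/4}))$-approximation in time $2^{\tilde O(k/\epsilon)}$ times a polynomial.

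## 1 Introduction

The input to $k$-means clustering is a matrix $X\in\mathbb R^{n\times d}$ with rows $X_1,\dots,X_n$. The task is to find a set $C$ of at most $k$ centers that minimizes
$$\operatorname{cost}(X,C)=\sum_{r\in[n]}\min_{c\in C}\|X_r-c\|^2 .$$

Robust versions of this problem usually assume that a few rows are outliers and the others are intact. Often, however, errors affect individual measurements. The *cellwise* model of Alqallaf et al. (2009) describes this situation. In its worst-case form (Raymaekers and Rousseeuw, 2023), we observe a matrix $Y$ obtained from $X$ by replacing at most $m$ cells of each column with arbitrary values. The positions of these cells are unknown. We want to compute from $Y$ a set of centers that has low cost on $X$.

When $d\ge n/m$, the adversary can put a huge value in every row. No input point is then a usable center, and no distance between input points can be trusted. Farcomeni (2014a,b) and García-Escudero et al. (2021) therefore proposed clustering methods that discard cells instead of rows. To our knowledge, it has remained open whether any method approximates the clean optimum, and how much corruption it could tolerate.

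Some assumption is needed, since a cluster with at most $m$ points can be erased. We assume only that the target clusters have at least $s$ points each. They need not be separated, light-tailed or of similar sizes.

Our starting point is an idea of Nguyen, Chaturvedi and Nguyễn (2022). In their problem the data are clean, and a predictor supplies cluster labels that are mostly correct. In each predicted cluster, and *separately in each coordinate*, they keep the large subset of least variance. This subset overlaps the true cluster, so the squared distance between the two means is bounded in terms of the two costs. These bounds add over the coordinates with no loss in $d$.

Their argument never needs the bad points to be the same in different coordinates, which makes it suitable for cellwise corruption. But we have no predictor, and a single corrupted cell can make a row appear to belong to another cluster. This leads to the following question.

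*How many corrupted cells per column can $k$-means clustering tolerate, and how close to the clean optimum can it get?*

### 1.1 Our Contributions

We answer the first part exactly, and the second up to a constant factor in the excess cost. Table 1 lists the results.

| Result | Approximation factor | Range | Time |
|---|---|---|---|
| Algorithm 1, $k\ge2$ | finite, independent of $n,d$ | $s>2(k-1)m$ | exponential |
| Lower bound, $k\ge2$ | no finite factor | $s\le2(k-1)m$ | any |
| Algorithm 1 and lower bound, $k=2$ | $1+\Theta((m/s)^{1/3})$ | $s\ge192km$ | exponential |
| Algorithm 1 and lower bound, $k\ge3$ | $1+\Theta((km/s)^{1/4})$ | $s\ge192km$ | exponential |
| Algorithm 2, then clustering | $O(1)$ | $s\ge64km$ | polynomial |
| Algorithm 2, then clustering | $1+\epsilon+O((km/s)^{1/4})$ | $s\ge64km$ | $2^{\tilde O(k/\epsilon)}\cdot$ polynomial |

*Table 1: Here $m$ is the number of corrupted cells per column and $s$ is the minimum cluster size. For $k=1$, the argument of Nguyen et al. gives $1+O(m/s)$, which is tight. We know of no earlier approximation factor for $k\ge2$.*

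Algorithm 1 applies columnwise trimming to every possible labeling and keeps the cheapest one. The winning labeling may be far from the true one. To reach the exact threshold, we extend the overlap argument from a pair of clusters to edge-disjoint paths in the graph of overlaps.

Algorithm 2 repairs the corrupted matrix in polynomial time. Existing clustering algorithms can then be run on the result.

**Limit on $m$.** A cellwise adversary can hide a cluster by splitting it into $k-1$ pieces and disguising each piece as a different cluster, using a different column each time. For clusters of size $\Theta(n/k)$, the tolerable fraction of corrupted cells is therefore $\Theta(1/k^2)$. Our upper bound shows that no attack hides a larger cluster, in any dimension.

**Scope.** The algorithms are given $k$, $m$ and $s$. The polynomial-time algorithm reaches the threshold only up to a constant factor, and its polynomial has high degree. We have not optimized constants, and we report no experiments.

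### 1.2 Related Work

The closest method is the snipped $k$-means of Farcomeni (2014a), who also studies its breakdown properties. Algorithm 1 is that objective with a per-column budget and a lower bound on cluster sizes, so our contribution there is the analysis. Other cellwise clustering methods are due to Farcomeni (2014b), García-Escudero et al. (2021) and Zaccaria et al. (2025). Raymaekers and Rousseeuw (2023) survey the area and prove limits on cellwise breakdown for location, covariance and regression. Liu et al. (2021) study mean estimation under coordinate-level corruption. Measuring cellwise robustness by the approximation factor on the clean data is our formulation of the question.

Guarantees for robust clustering mostly concern other adversaries. Trimmed $k$-means (Cuesta-Albertos et al., 1997) and robust Lloyd iterations (Jana et al., 2023) handle outlying rows. Awasthi et al. (2021) let every point move, but by a bounded amount, and assume separated clusters. In clustering with missing values (Braverman et al., 2021), the damaged positions are known and each row has few of them.

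The minimum cluster size is a standard parameter in sample-based clustering (Klochkov et al., 2021; Huang et al., 2023). Those works also impose it on the fitted solution to keep the fitted centers under control, as we do. The candidate search in Algorithm 2 follows the pattern of adaptive sampling (Kumar et al., 2004; Arthur and Vassilvitskii, 2007; Aggarwal et al., 2009). We replace its distances, which are meaningless here, by charges from a facility-location linear program.

## 2 Cell-Trimmed $k$-Means

> **Algorithm 1: Cell-trimmed $k$-means**
>
> **Require:** matrix $Y$, parameters $k,m$, size bound $\ell>m$
>
> 1. For each partition of $[n]$ into at most $k$ clusters of size at least $\ell$:
>    - In each column, discard the $m$ cells whose removal minimizes the within-cluster sum of squares of that column.
>    - Score the partition by the total of these sums over the columns.
> 2. Take a partition of least score. Return, for each of its clusters, the columnwise means of the retained cells.

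**Definition 1.** We use the following notation, where $k,m,s$ are positive integers and $n\geq s$.

1. $\operatorname{ham}(A,B)$ is the largest number of cells in which the matrices $A$ and $B$ differ within one column. The input satisfies $\operatorname{ham}(X,Y)\le m$.
2. A *clustering* $(\pi,C)$ of $A$ has at most $k$ centers and assigns row $r$ to $c_{\pi(r)}\in C$. Its cost is $\sum_r\|A_r-c_{\pi(r)}\|^2$. It is *$\ell$-large* if every center receives at least $\ell$ rows.
3. $\mathrm{OPT}_\ell(A)$ is the least cost of an $\ell$-large clustering of $A$, and $\mathrm{OPT}=\mathrm{OPT}_s(X)$. This is the usual $k$-means optimum whenever some optimal clustering of $X$ is $s$-large.
4. A set $C$ of at most $k$ centers is a *$\rho$-approximation* if $\operatorname{cost}(X,C)\le\rho\,\mathrm{OPT}$.

We need two known facts about means. A bar denotes the mean of a multiset.

**Lemma 2** (see Inaba et al., 1994). *For a finite multiset $J\subset\mathbb R^d$ and any $c$, we have $\sum_{x\in J}\|x-c\|^2=\sum_{x\in J}\|x-\overline J\|^2+|J|\,\|c-\overline J\|^2$.*

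**Lemma 3** (Nguyen et al., 2022, Lemma 3). *If $J_1\subseteq J\subset\mathbb R$ and $|J_1|\ge(1-\lambda)|J|$ with $\lambda<1$, then $|\overline J-\overline{J_1}|^2\le\frac{\lambda}{(1-\lambda)|J|}\sum_{x\in J}(x-\overline J)^2$.*

Let $(\pi',C')$ be the clustering chosen by Algorithm 1, and let $V$ be its score. Fill each discarded cell with the corresponding coordinate of its row's center, and call the resulting matrix $Z$. Then $C'$ consists of the cluster means of $Z$, and the clustering costs $V$ on $Z$. No matrix within distance $m$ of $Y$ has a cheaper $\ell$-large clustering, because the algorithm could discard the cells in which that matrix differs from $Y$. Hence, for $\ell\le s$,
$$\operatorname{ham}(X,Z)\le2m,\qquad V=\mathrm{OPT}_\ell(Z)\le\mathrm{OPT}.\tag{1}$$
So we must compare clusterings of two matrices that mostly agree in every column.

**Definition 4.** Let $\operatorname{ham}(X,Z)\le t$, with $t\geq1$. Let $(\pi,C)$ be a clustering of $X$ with clusters $P_i$ and cost $U$. Let $(\pi',C')$ be a clustering of $Z$ with clusters $P'_{i'}$ and cost $V$.

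1. Put $w_{rj}=(X_{rj}-c_{\pi(r),j})^2+(Z_{rj}-c'_{\pi'(r),j})^2$. For a set $S$ of rows, put $W_j(S)=\sum_{r\in S}w_{rj}$ and $W(S)=\sum_jW_j(S)$. We omit $S$ when it contains all rows, so $W=U+V$.
2. A *block* is a set $B=P_i\cap P'_{i'}$. For $r\in B$, write $\Delta_r=\Delta_B=c_i-c'_{i'}$.
3. Put $\delta_i=\operatorname{dist}(c_i,C')$ and $\delta'_{i'}=\operatorname{dist}(c'_{i'},C)$.

A block with more than $t$ rows may contain no row on which the two matrices agree. It still contains agreeing cells in each column, and this is enough to tie its two centers together.

**Lemma 5.** *In the setting of Definition 4:*

*(a) $(|B|-t)\,\Delta_{B,j}^2\le2W_j(B)$ for every block $B$ and column $j$.*

*(b) $(|P_i|-kt)\,\delta_i^2\le2W(P_i)$ for every $i$.*

*(c) If $C$ consists of cluster means, then $\operatorname{cost}(X,C')\le U+\sum_i|P_i|\delta_i^2$. If also $|P_i|\ge2kt$ for all $i$, this is at most $5U+4V$.*

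Lemma 5 gives a finite factor for $s>2km$. Below that, every block of a true cluster may be too small, and we have to pass through other clusters. The *overlap graph* is the bipartite multigraph whose vertices are the clusters of the two clusterings. It has one edge for each row, joining the two clusters that contain that row.

**Lemma 6.** *Let $k\ge2$. Suppose a bipartite multigraph has at most $k$ vertices on each side and minimum degree at least $s$. Then every vertex is joined to some vertex on the other side by at least $s/(k-1)$ edge-disjoint paths.*

In any one column, the cells where $X$ and $Z$ disagree touch at most $2m$ of these paths. The remaining paths give the threshold.

**Theorem 7.** *Let $\eta=2m\max(k-1,1)/s$. If $\eta<1$, then Algorithm 1 with $\ell=s$ returns a $\bigl(1+\frac{32k^3}{1-\eta}\bigr)$-approximation.*

For a factor close to 1, it is not enough to compare $V$ with $\mathrm{OPT}$. The discarded cells may carry most of the cost. We instead compare how much each matrix loses by switching to the other's centers.

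In blocks with at least $b$ rows, the two losses cancel on every agreeing cell, leaving a relative error of order $\sqrt{t/b}$. Smaller blocks make up at most a $kb/\ell$ fraction of any cluster. Sending their rows to a nearby center gives a relative error of order $\sqrt{kb/\ell}$. Balancing the two errors produces a fourth root.

**Lemma 8.** *In the setting of Definition 4, let $(\pi,C)$ be $2\ell$-large and $(\pi',C')$ be $\ell$-large, where $\ell\ge4kt$. Then*
$$\operatorname{cost}(X,C')-U\le V-\mathrm{OPT}_\ell(Z)+31\,(kt/\ell)^{1/4}\,W.$$
*If $k=2$ and both clusterings use their cluster means as centers, the last term can be replaced by $38\,(t/\ell)^{1/3}W$.*

Define
$$\psi=\begin{cases}m/s&k=1,\\ (m/s)^{1/3}&k=2,\\ (km/s)^{1/4}&k\ge3.\end{cases}$$

**Theorem 9.** *If $s\ge16km$, then Algorithm 1 with $\ell=s/2$ returns a $(1+121\psi)$-approximation.*

## 3 Polynomial-Time Repair

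In this section $s\ge64km$ and $Y$ has rational entries. Lemmas 5 and 8 do not require $Z$ to be the best repair of $Y$. It suffices to find a matrix that is close to $X$ in every column and has a clustering with large clusters and cost $O(\mathrm{OPT})$.

For a finite list $L$ of candidate centers, consider the linear program below. The variable $y_c$ opens candidate $c$, and $x_{rc}$ assigns row $r$ to it. The variable $z_{rcj}$ is the part of that assignment in which cell $j$ is retained.

$$\begin{aligned}\mathrm{LP}(L)=\min\ &\textstyle\sum_{r,c,j}z_{rcj}(Y_{rj}-c_j)^2\\ \text{s.t. }\ &0\le z_{rcj}\le x_{rc}\le y_c,\qquad \textstyle\sum_cx_{rc}=1,\\ &\textstyle\sum_cy_c\le k,\qquad \sum_rx_{rc}\ge s\,y_c,\\ &\textstyle\sum_r(x_{rc}-z_{rcj})\le m\,y_c,\qquad \sum_{r,c}(x_{rc}-z_{rcj})\le m.\end{aligned}$$

Each constraint holds for all values of its free indices.

**Definition 10.**

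1. For an optimal solution of the program, let $h_{rc}=\sum_jz_{rcj}(Y_{rj}-c_j)^2$. The *charge* of row $r$ is $h_r=\sum_ch_{rc}$. Write $x(R,c)=\sum_{r\in R}x_{rc}$.
2. Fix an optimal $s$-large clustering of $X$, with clusters $P_i$, means $c_i^*$ and cluster costs $\mathrm{OPT}_i$. Let $C^*$ be the set of means. For $r\in P_i$, let $f_r=\|X_r-c_i^*\|^2$.
3. Let $\Phi_i=|P_i|\operatorname{dist}(c_i^*,L)^2$ and $\Phi=\sum_i\Phi_i$. Cluster $i$ is *settled* if $\Phi_i\le32\,\mathrm{OPT}_i$.

> **Algorithm 2: Repair**
>
> **Require:** matrix $Y$, parameters $k,m,s$
>
> 1. Set $T=4\lceil\ln(4d)/\ln(2k)\rceil$, $M=\lceil2(34k)^T\ln(100k)\rceil$, $D=\lceil10\ln(100(d+k))\rceil$ and $L=\{0\}$.
> 2. Repeat $k$ times:
>    - Solve $\mathrm{LP}(L)$ and sort the rows by decreasing charge.
>    - For each $N\in[n]$, do the following $M$ times. Draw $T$ of the first $N$ rows of $Y$, uniformly with replacement, and add their coordinatewise median to $L$.
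> 3. Solve $\mathrm{LP}(L)$.
> 4. Make $D$ independent repaired copies of each row $r$. For each copy, draw $c$ with probability $x_{rc}$. In cell $j$, keep $Y_{rj}$ with probability $z_{rcj}/x_{rc}$ and write $c_j$ otherwise.
> 5. Return the resulting $Dn\times d$ matrix $Z$.

The constraints are chosen so that the overlap argument still applies to fractional solutions.

**Lemma 11.** *We have $\mathrm{LP}(L)\le\mathrm{OPT}+\Phi$. For every $R\subseteq P_i$ and $c\in L$,*
$$\bigl(x(R,c)-2my_c\bigr)_+\,\|c-c_i^*\|^2\le2\sum_{r\in R}(h_{rc}+x_{rc}f_r).\tag{2}$$

Although no single row need be a good candidate, the median of $T$ rows from one cluster often is.

**Lemma 12.** *Let $R\subseteq P_i$ with $|R|\ge|P_i|/2$. Let $\mu$ be the coordinatewise median of $T$ rows of $Y$ drawn independently and uniformly from $R$. With probability at least $1/2$, we have $|P_i|\,\|\mu-c_i^*\|^2\le32\,\mathrm{OPT}_i$.*

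While $\Phi$ is large, inequality (2) forces high charges on most rows of some unsettled cluster. That cluster then makes up an $\Omega(1/k)$ fraction of some prefix of the sorted rows. A sample falls entirely inside it with probability $(2k)^{-O(T)}$. This is inverse polynomial because $T=O(1+\log d/\log 2k)$. So the condition $s=\Omega(km)$, which is necessary in any case, is also what makes the search efficient.

**Lemma 13.** *With probability at least $0.99$, we have $\Phi\le64\,\mathrm{OPT}$ after step 2.*

Let $X^{(D)}$ be $X$ with each row repeated $D$ times.

**Lemma 14.** *With probability at least $0.9$, we have $\operatorname{ham}(X^{(D)},Z)\le3Dm$ and $\mathrm{OPT}_{Ds/2}(Z)\le KD\cdot\mathrm{OPT}$, where $K$ is an absolute constant.*

To cluster $Z$ accurately we use the following result.

**Theorem 15** (Bhattacharya et al., 2018). *Given $n$ points in $\mathbb R^d$ and $\epsilon\in(0,1]$, a randomized algorithm lists $2^{\tilde O(k/\epsilon)}$ sets of $k$ centers in time $nd\,2^{\tilde O(k/\epsilon)}$. For any fixed partition into $k$ clusters, with probability at least $1/2$, one of these sets can be matched to the clusters at cost at most $1+\epsilon$ times the cost of the cluster means.*

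**Theorem 16.** *Let $s\ge64km$. There are randomized algorithms that, with probability at least $0.8$, compute from $Y$:*

*(a) an $O(1)$-approximation, in time polynomial in the input size;*

*(b) for any $\epsilon\in(0,1]$, a $\bigl(1+\epsilon+O((km/s)^{1/4})\bigr)$-approximation, in time $2^{\tilde O(k/\epsilon)}$ times a polynomial in the input size.*

*Proof.* We have $(2k)^{T/4}\le8kd$ and $34k\le(2k)^6$, so $(34k)^T\le(8kd)^{24}$. Also $k\le n$. The list therefore has polynomial length. Taking lower medians makes every coordinate of a candidate either zero or an entry of $Y$. So each linear program has polynomial size, and Algorithm 2 runs in polynomial time.

Condition on the event of Lemma 14. The fixed clustering of $X$ gives a $Ds$-large clustering of $X^{(D)}$ with cost $U=D\cdot\mathrm{OPT}$. Put $t=3Dm$ and $\ell=Ds/2$, so that $\ell\ge4kt$.

For (a), run a polynomial-time constant-factor algorithm for ordinary $k$-means on $Z$, such as that of Ahmadian et al. (2020). It returns centers $C'$ of cost $V=O(D\cdot\mathrm{OPT})$. Lemma 5(c) gives $D\operatorname{cost}(X,C')\le5U+4V=O(D\cdot\mathrm{OPT})$.

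For (b), apply Theorem 15 to $Z$ with accuracy $\epsilon/K$, four times for each number of centers up to $k$. For every listed set, find the cheapest $\ell$-large assignment by minimum-cost flow, and keep the best clustering. With probability at least $15/16$, its cost $V$ is at most $(1+\epsilon/K)\mathrm{OPT}_\ell(Z)$. In that case $V-\mathrm{OPT}_\ell(Z)\le\epsilon U$ and $W\le(2+K)U$. Lemma 8 now gives the claim. ∎

The factor in (b) cannot be reached in polynomial time for arbitrary $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Euclidean $k$-means is APX-hard (Awasthi et al., 2015), and repeating each point $s$ times makes an optimal clustering $s$-large.

## 4 Lower Bounds

If $\operatorname{ham}(X,X')\le2m$, then some $Y$ is within distance $m$ of both: in each column, take half of the differing cells from each matrix. Say that such a pair *rules out* a factor $\rho$ if no set of centers is a $\rho$-approximation for both matrices. Given $Y$, every randomized algorithm then fails on one of them with probability at least $1/2$, whatever its running time.

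In all our examples $n\le(k+2)s$, and an unconstrained optimal clustering is $s$-large. The bounds therefore hold against the usual $k$-means optimum.

**Theorem 17.** *If $s\le2m\max(k-1,1)$, then every finite factor is ruled out by some pair, already in dimension $k$.*

The construction for the fourth root starts with three collinear groups that share two centers, so that two solutions are tied. We add a few distant *probe* rows, each almost equidistant from these groups and from another cluster. The probes that join the collinear groups break the tie. Changing one cell of a probe changes which cluster it joins, and these cells can be spread over many columns.

**Theorem 18.** *If $s\ge192km$, then some pair rules out every factor below $1+\psi/500$.*

Theorems 7 and 17 give the exact threshold. Theorems 9 and 18 show that the best factor is $1+\Theta(\psi)$.

## 5 Appendix

### 5.1 Missing proofs for Cell-Trimmed $k$-Means

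Since $X_{rj}-Z_{rj}-\Delta_{rj}=(X_{rj}-c_{\pi(r),j})-(Z_{rj}-c'_{\pi'(r),j})$, every cell satisfies
$$(X_{rj}-Z_{rj}-\Delta_{rj})^2\le2w_{rj}.\tag{3}$$

**Proof of Lemma 5.** At least $|B|-t$ rows of $B$ have $X_{rj}=Z_{rj}$. Summing (3) over these rows gives (a).

Summing (a) over the columns gives $(|B|-t)_+\|\Delta_B\|^2\le2W(B)$. The cluster $P_i$ is a union of at most $k$ blocks, each with $\|\Delta_B\|\ge\delta_i$. Adding over these blocks gives (b).

For (c), serve all of $P_i$ by the point of $C'$ nearest to $c_i$, and apply Lemma 2. If $|P_i|\ge2kt$, then (b) gives $|P_i|\delta_i^2\le4W(P_i)$. The total is then at most $U+4W=5U+4V$. ∎

**Proof of Lemma 6.** By the theorem of Gomory and Hu (1961), there is a weighted tree on the vertices of the graph with two properties:

- Deleting a tree edge splits the vertices into two sets, and the number of graph edges between these sets equals the weight of that tree edge.
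- The minimum cut between any two vertices equals the least weight on their tree path.

Put $\kappa=s/(k-1)$ and contract every tree edge of weight at least $\kappa$. Call the nodes of the contracted tree *classes*. By Menger's theorem, two vertices in the same class are joined by at least $\kappa$ edge-disjoint paths. It suffices to show that every class contains vertices from both sides.

Suppose a class $A$ lies within one side. It contains no graph edge, so at least $s$ graph edges leave it. Each of them crosses the cut of some tree edge at $A$, and each such cut has fewer than $\kappa$ edges. So $A$ has degree greater than $s/\kappa=k-1$ in the contracted tree. Its degree is thus at least $k\ge2$.

This shows that no one-sided class is a leaf. It also shows that the tree has at least $k$ leaves, since it has a node of degree at least $k$. Each leaf contains a vertex on the side of $A$. Counting $A$ itself, that side has at least $k+1$ vertices, a contradiction. ∎

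**Proof of Theorem 7.** Let $(\pi,C)$ be an optimal $s$-large clustering of $X$. By (1), we may take $t=2m$, and $W\le2\,\mathrm{OPT}$. For $k=1$, Lemma 5(b,c) gives the factor $1+4/(1-\eta)$.

Let $k\ge2$ and fix $i$. Lemma 6 gives a cluster $P'_{i'}$ and at least $s/(k-1)$ edge-disjoint paths from $P_i$ to it in the overlap graph. We may take the paths to be simple, so each has fewer than $2k$ edges. Along each path, $c_i-c'_{i'}$ is a signed sum of the vectors $\Delta_r$.

Fix a column $j$. At least $s/(k-1)-2m\ge s(1-\eta)/k$ of the paths use only rows with $X_{rj}=Z_{rj}$. On each such path, (3) and Cauchy–Schwarz give
$$(c_{ij}-c'_{i'j})^2\le4k\sum_{r\in\text{path}}w_{rj}.$$
The paths share no rows. Summing over them and then over $j$ gives
$$\delta_i^2\le\frac{4k^2W}{s(1-\eta)}.$$

If $|P_i|\le4s$, it follows that $|P_i|\delta_i^2\le16k^2W/(1-\eta)$. Otherwise $|P_i|>4s\ge4km$, and Lemma 5(b) gives the stronger bound $|P_i|\delta_i^2\le4W$. Sum over the at most $k$ clusters and apply Lemma 5(c). ∎

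**Proof of Lemma 8.** We first prove a general inequality. Suppose the rows are split into sets $S$ and $R$ such that every $P_i$ has at least $\ell$ rows in $S$. Suppose also that $\alpha,\beta\ge0$ satisfy
$$t\,\Delta_{rj}^2\le\alpha^2W_j\quad(r\in S,\ j\in[d]),\qquad\sum_{r\in R}\bigl(\delta_{\pi(r)}^2+\delta_{\pi'(r)}'^{\,2}\bigr)\le\beta^2W.$$
We claim that
$$\operatorname{cost}(X,C')-U+\mathrm{OPT}_\ell(Z)-V\le\bigl(2\sqrt2\,\alpha+2\alpha^2+2\beta+\beta^2\bigr)W.\tag{4}$$

Reassign the rows as follows.

- For $r\in S$, assign $X_r$ to $c'_{\pi'(r)}$ and $Z_r$ to $c_{\pi(r)}$.
- For $r\in R$, assign $X_r$ to the point of $C'$ nearest to $c_{\pi(r)}$, and $Z_r$ to the point of $C$ nearest to $c'_{\pi'(r)}$.

The new clustering of $Z$ is $\ell$-large. So the left side of (4) is at most the total change in cost over both matrices.

For $r\in S$, write $c=c_{\pi(r)}$ and $c'=c'_{\pi'(r)}$. The change for this row is
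$$\|X_r-c'\|^2-\|X_r-c\|^2+\|Z_r-c\|^2-\|Z_r-c'\|^2=2\langle X_r-Z_r,\Delta_r\rangle .$$
In column $j$, at most $t$ rows of $S$ contribute to these inner products, and their values $\Delta_{rj}^2$ sum to at most $\alpha^2W_j$. By (3), $|X_{rj}-Z_{rj}|\le\sqrt{2w_{rj}}+|\Delta_{rj}|$. By Cauchy–Schwarz, the column contributes at most $(2\sqrt2\alpha+2\alpha^2)W_j$.

For $r\in R$, moving a center by $\delta$ increases a squared distance $a^2$ by at most $2a\delta+\delta^2$. By Cauchy–Schwarz, these rows contribute at most $(2\beta+\beta^2)W$ in total. This proves (4).

Now fix $b\ge2t$ and call a block *heavy* if it has at least $b$ rows. For a heavy block, Lemma 5(a) gives
$$|B|\,\Delta_{B,j}^2\le4W_j(B).\tag{5}$$

*General $k$.* Put $\theta=\sqrt{kt/\ell}\le1/2$ and $b=t/\theta$, so that $kb=\theta\ell$. Let $S$ be the union of the heavy blocks. By (5), we may take $\alpha^2=4\theta$.

Each cluster of either clustering has at most $\theta\ell$ rows in $R$. In particular, $P_i$ has at least $|P_i|/2\ge\ell$ rows in $S$. Summing (5) over the columns and the heavy blocks of $P_i$ gives $|P_i|\delta_i^2\le8W(P_i)$. The rows of $P_i\cap R$ therefore contribute at most $8\theta W(P_i)$ to $\sum_{r\in R}\delta_{\pi(r)}^2$.

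The same bound holds for the clusters $P'_{i'}$, which also have at least half of their rows in $S$. So we may take $\beta^2=16\theta$. The coefficient in (4) is then
$$(4\sqrt2+8)\sqrt\theta+24\theta\le31\sqrt\theta .$$

*The case $k=2$.* Put $\theta=(t/\ell)^{1/3}\le1/2$ and $b=\theta\ell/2$. Then $b\ge2t$ and $t/b=2\theta^2$. Consider the graph whose vertices are the clusters and whose edges are the heavy blocks. It has at most four vertices. None is isolated, since every cluster has a block with at least $\ell/2$ rows. So the graph is either connected or a pair of disjoint edges.

If it is connected, each $\Delta_r$ is a signed sum of the vectors $\Delta_B$ of at most three distinct heavy blocks. By (5), $\Delta_{rj}^2\le12W_j/b$. Take $R=\emptyset$, $\alpha^2=24\theta^2$ and $\beta=0$. The coefficient in (4) is at most $38\theta$.

Otherwise, relabel so that the heavy blocks are $P_i\cap P_i'$ for $i=1,2$. Let $S$ be their union and take $\alpha^2=8\theta^2$. Every cluster has fewer than $b$ rows in $R$, so each $P_i$ has at least $\ell$ rows in $S$.

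In each column, the agreeing cells of $P_i\cap P_i'$ form at least a $1-\lambda$ fraction of both $P_i$ and $P'_i$, where $\lambda=(b+t)/\ell\le3\theta/4\le3/8$. Apply Lemma 3 to both clusters, with these cells as the common subset. Summing over $i$ and the columns gives
$$\sum_i\|c_i-c_i'\|^2\le\frac{2\lambda}{(1-\lambda)\ell}\,W\le\frac{3\theta}{\ell}\,W.$$
Both $\delta_i$ and $\delta'_i$ are at most $\|c_i-c'_i\|$, so we may take $\beta^2=2b\cdot3\theta/\ell=3\theta^2$. The coefficient in (4) is at most $21\theta$. ∎

**Proof of Theorem 9.** Take an optimal $s$-large clustering of $X$, with $t=2m$ and $\ell=s/2\ge4kt$. By (1), $V=\mathrm{OPT}_\ell(Z)$ and $W\le2\,\mathrm{OPT}$. Lemma 8 bounds the relative excess cost by $62(4km/s)^{1/4}$ for $k\geq3$, and by $76(4m/s)^{1/3}$ for $k=2$. Each is at most $121\psi$.

For $k=1$, apply Lemma 3 to the agreeing cells of each column, with $\lambda=2m/s\le1/8$. This gives $n\|c_1-c_1'\|^2\le\frac{2\lambda}{1-\lambda}W\le10(m/s)\,\mathrm{OPT}$. Lemma 2 completes the proof. ∎

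### 5.2 Missing proofs for Polynomial-Time Repair

**Proof of Lemma 11.** Assign each $P_i$ to the candidate nearest to $c_i^*$. Set $y_c=1$ for the candidates used, and retain exactly the uncorrupted cells. This solution is feasible, and by Lemma 2 it costs at most $\mathrm{OPT}+\Phi$.

For (2), fix a column $j$. The constraints give $\sum_{r\in R}z_{rcj}\ge x(R,c)-my_c$. At most $m$ cells of the column are corrupted, and each has $z_{rcj}\le y_c$. So the uncorrupted cells of $R$ have total weight at least $(x(R,c)-2my_c)_+$. Each of them satisfies
$$(c_j-c^*_{ij})^2\le2(Y_{rj}-c_j)^2+2(X_{rj}-c^*_{ij})^2 .$$
Multiply by $z_{rcj}$, use $z_{rcj}\le x_{rc}$ in the last term, and sum over these cells and over $j$. ∎

**Proof of Lemma 12.** In a fixed column, each sampled cell is corrupted with probability at most $2m/s$. The probability that at least $T/4$ of them are corrupted is at most
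$$2^T(2m/s)^{T/4}=(32m/s)^{T/4}\le(2k)^{-T/4}\le\frac1{4d}.$$
By Markov's inequality, the sum of $f_r$ over the sample exceeds $8T\,\mathrm{OPT}_i/|P_i|$ with probability at most $1/4$. So with probability at least $1/2$, none of these $d+1$ events occurs.

Assume this. In column $j$, at least $T/2$ sampled values are at least as far from $c^*_{ij}$ as the median $\mu_j$ is. At least $T/4$ of those values are uncorrupted. Summing over the columns gives $\frac T4\|\mu-c_i^*\|^2\le8T\,\mathrm{OPT}_i/|P_i|$. ∎

**Proof of Lemma 13.** Consider a round that begins with $\Phi>64\,\mathrm{OPT}$. The settled clusters contribute less than $\Phi/2$, so some unsettled cluster $i$ has $\Phi_i\ge\Phi/(2k)$. Put $\delta^2=\Phi_i/|P_i|>0$. Summing (2) over $c$ gives, for every $R\subseteq P_i$,
$$(|R|-2mk)\,\delta^2\le2\sum_{r\in R}(h_r+f_r).$$

Let $S=\{r\in[n]:h_r\ge\delta^2/8\}$ and take $R=P_i\setminus S$. The right side is at most $\Phi_i/4+2\,\mathrm{OPT}_i\le\frac{10}{32}\Phi_i$. If $|R|\ge|P_i|/2$, the left side would be at least $\frac{15}{32}\Phi_i$. Hence $|S\cap P_i|\ge|P_i|/2$. By Lemma 11,
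$$|S|\le\frac{8\,\mathrm{LP}(L)}{\delta^2}\le\frac{8\cdot\frac{65}{64}\cdot2k\,\Phi_i}{\delta^2}\le17k|P_i|.$$

The set $S$ is a prefix of the sorted rows. For $N=|S|$, a sample lies entirely in $S\cap P_i$ with probability at least $(34k)^{-T}$. Conditioned on this, its rows are independent and uniform in $S\cap P_i$. By Lemma 12, its median then settles cluster $i$ with probability at least $1/2$. So all $M$ trials fail with probability at most $1/(100k)$.

Adding candidates never increases any $\Phi_i$. With probability at least $0.99$, either $\Phi\le64\,\mathrm{OPT}$ holds at the start of some round, or every cluster is settled after $k$ rounds. The claim follows in both cases. ∎

**Proof of Lemma 14.** Condition on the event of Lemma 13, so that $\mathrm{LP}(L)\le65\,\mathrm{OPT}$.

In each column, the number of cells overwritten in step 4 is a sum of independent indicators with mean at most $Dm$. By the Chernoff bound, it exceeds $2Dm$ with probability at most $e^{-D/3}$. If this happens in no column, then $\operatorname{ham}(X^{(D)},Z)\le3Dm$.

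Call a pair $(i,c)$ *heavy* if $x(P_i,c)\ge4my_c$. Consider a copy of a row $r\in P_i$ that drew candidate $c$. Assign it to $c_i^*$ if $(i,c)$ is heavy, and to the point of $C^*$ nearest to $c$ otherwise.

The expected number of copies assigned to $c_i^*$ by the first rule is at least $D(|P_i|-4mk)\ge\frac{15}{16}Ds$. By the Chernoff bound, this number is below $Ds/2$ with probability at most $e^{-D/10}$. By the choice of $D$, the failures over all columns and clusters have total probability at most $0.01$.

It remains to bound the cost. Write $E=\mathrm{LP}(L)+\mathrm{OPT}$. By (2),
$$\sum_{(i,c)\text{ heavy}}x(P_i,c)\,\|c-c_i^*\|^2\le4E.$$
Next, sum (2) over $i$ with $R=P_i$, and use $x([n],c)\ge sy_c\ge4mky_c$. Summing the result over $c$ gives
$$\sum_cx([n],c)\operatorname{dist}(c,C^*)^2\le4E.$$

The expected squared distance from a copy of row $r$ to its candidate is $h_r$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, the expected cost of the assignment is at most
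$$D\bigl(2\,\mathrm{LP}(L)+16E\bigr)\le1186\,D\cdot\mathrm{OPT}.$$
By Markov's inequality, the cost exceeds $20$ times this bound with probability at most $0.05$. The total failure probability is at most $0.07$. ∎

### 5.3 Missing proofs for the Lower Bounds

**Proof of Theorem 17.** For $k=1$, take a column of $s$ zeros and a column of $s$ ones. Both have optimum zero, and no center has zero cost on both.

For $k\ge2$, let $e_0,\dots,e_{k-1}$ be the standard basis and let $0<\gamma<1$. Both matrices contain $s$ copies of each of the $k$ points
$$e_1,\ \dots,\ e_{k-1},\quad e_1+\gamma e_0,$$
and $s$ further rows. In $X'$ the further rows are zero. In $X$ they are copies of $e_1,\dots,e_{k-1}$, with at most $2m$ of each. This is possible because $s\le2m(k-1)$, and it gives $\operatorname{ham}(X,X')\le2m$.

The optimum of $X$ is zero, so any finite approximation must consist of the $k$ displayed points. These centers cost $s$ on $X'$. An optimal clustering of $X'$ merges the closest two of its $k+1$ distinct points and costs $s\gamma^2/2$. The ratio $2/\gamma^2$ is arbitrarily large for small $\gamma$. ∎

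**Proof of Theorem 18.**

*The case $k\ge3$.* Put
$$q=k-2,\qquad g=\bigl\lfloor(s/(12qm))^{1/4}\bigr\rfloor\ge2,\qquad N=qmg^2 .$$
Then $Ng^2\le s/12$. Use $1+qg^2$ columns, with unit vectors $u$ and $e_{ij}$ for $i\in[q]$ and $j\in[g^2]$. Let $v_i=\sum_je_{ij}$, so that $\|v_i\|=g$.

For $\sigma\in\{\pm1\}$, the matrix $X^\sigma$ contains:

- $s$ copies of each of the $k+1$ *sites* $-u,\ 0,\ u,\ 2v_1,\dots,2v_q$;
- for each $i$, $j$ and $\tau\in\{\pm1\}$, $m$ copies of the *probe* $\tau g\,u+v_i-\sigma\tau g\,e_{ij}$.

There are $N$ probes for each $\tau$, and $\operatorname{ham}(X^+,X^-)=2m$. A probe has the following squared distances.

| To the point | Squared distance |
|---|---|
| $\gamma u$, for $\gamma\in\mathbb R$ | $3g^2-2\sigma\tau g-2\tau\gamma g+\gamma^2$ |
| $2v_i$ | $3g^2+2\sigma\tau g$ |
| $2v_{i'}$, for $i'\ne i$ | $7g^2-2\sigma\tau g$ |

For $\nu\in\{\pm1\}$, let $C^\nu=\{\nu u,\,-\nu u/2,\,2v_1,\dots,2v_q\}$. Under either set, the sites cost $s/2$ in total, and a probe with $\tau=-\sigma$ costs $3g^2-2g$. A probe with $\tau=\sigma$ costs $3g^2-4g+1$ under $C^\sigma$ and $3g^2-3g+\frac14$ under $C^{-\sigma}$. Every probe thus costs at most $3g^2$, and
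$$\operatorname{cost}(X^\sigma,C^\sigma)\le s,\qquad\operatorname{cost}(X^\sigma,C^{-\sigma})=\operatorname{cost}(X^\sigma,C^\sigma)+N\bigl(g-\tfrac34\bigr).\tag{6}$$

Let $C$ be any set of at most $k$ centers, and assign each site to a nearest center. Some two sites share a center. If two sites at distance at least $2$ share one, then $C$ costs at least $2s$ on both matrices, and its factor is at least $2$.

Otherwise exactly one pair shares a center, and it is $\{0,-\nu u\}$ for some $\nu$. The centers of $C$ then correspond one-to-one to those of $C^\nu$. Let $\Delta$ be the largest distance between corresponding centers. By Lemma 2, the sites cost at least $s/2+s\Delta^2$. Each probe costs at least its cost under $C^\nu$ minus $2\sqrt3\,g\Delta$. So for both $\sigma$,
$$\operatorname{cost}(X^\sigma,C)-\operatorname{cost}(X^\sigma,C^\nu)\ \ge\ s\Delta^2-4\sqrt3\,Ng\Delta\ \ge\ -\frac{12N^2g^2}{s}\ \ge\ -N.$$

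Take $\sigma=-\nu$. By (6), the cost of $C$ on $X^\sigma$ exceeds the optimum by at least $N(g-\frac74)\ge Ng/8$, and the optimum is at most $s$. We have $g\ge\frac23(s/(12qm))^{1/4}$ and $q\ge k/3$. So the relative excess is at least
$$\frac{qmg^3}{8s}\ge\frac1{250}\Bigl(\frac{km}{s}\Bigr)^{1/4}.$$

An optimal set of centers costs at most $s$, so it falls in the second case above. Each of its centers serves a site, so an optimal clustering is $s$-large.

*The case $k=2$.* Put $g=\lfloor(s/(6m))^{1/3}\rfloor\ge2$ and $N=mg^2$, so that $Ng\le s/6$. Work in $\mathbb R^{g^2}$, and let $v$ be the all-ones vector. The matrix $X^\sigma$ has $s$ copies of each of the sites $0$ and $2v$. For each $j$, it also has $m$ copies of the probe $v-\sigma ge_j$. Thus $\operatorname{ham}(X^+,X^-)=m$.

A probe has squared distance $2g^2-2g$ to its nearer site and $2g^2+2g$ to the other. The two distances differ by at least $\sqrt2$. The nearer site is $0$ in $X^+$ and $2v$ in $X^-$. Call the partition that puts each probe with its nearer site *natural*. Using the sites as centers costs $F=2Ng(g-1)$ on either matrix.

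Suppose $C$ costs less than $F$ on one of the matrices. The sites have different nearest centers, since sharing one costs at least $2sg^2\ge F$. Let $\Delta$ be the larger of the distances from the sites to their centers. The cost is at least $F+s\Delta^2-2\sqrt2\,Ng\Delta$, so $\Delta<2\sqrt2\,Ng/s<1/2$. It follows that $C$ induces the natural partition on both matrices.

In $X^+$, the natural cluster of $0$ has mean $\mu=\frac N{s+N}(1-\frac1g)v$. By Lemma 2, the natural partition with its means costs $F-G$, where
$$G=(s+N)\|\mu\|^2=\frac{N^2(g-1)^2}{s+N}>0.$$
By the previous paragraph this clustering is optimal, and it is $s$-large. By symmetry, $X^-$ has the same optimum.

Now take any $C$. If it costs at least $F$ on one of the matrices, its excess there is at least $G$. Otherwise let $c$ be its center nearest to $0$. By Lemma 2, its excess is at least $s\|c-\mu\|^2$ on $X^+$ and at least $s\|c\|^2$ on $X^-$. One of these is at least $s\|\mu\|^2/4\ge G/8$. So on one of the matrices the relative excess is at least
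$$\frac G{8F}\ge\frac{mg^2}{64s}\ge\frac1{500}\Bigl(\frac ms\Bigr)^{1/3},$$
where we used $g\ge\frac23(s/(6m))^{1/3}$.

*The case $k=1$.* Take a column of $s$ zeros, and the same column with $m$ entries changed to one. The first forces the center $0$. On the second, this center costs $m$ while the optimum is $m(1-m/s)$. The ratio is at least $1+m/s$. ∎
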